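# The Price of Perfect Cover: Sharp Sampling and Key Costs for Senders That Preserve an Unknown Transcript Law

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that knows the distribution of its authorised messages can encode private data in them without changing that distribution. We determine what this costs an agent that can only *sample* its messages and must reproduce the transcript law exactly, whichever history-dependent law is in force.

Without a key, the best probability of conveying a uniform $n$-bit attribute with at most $K$ samples tends to $2\Phi(-\sigma/2)$ as $n\to\infty$ with $n\ln2/\sqrt{c_\star K}\to\sigma\in(0,\infty)$. Here $\Phi$ is the normal distribution function and $c_\star\approx0.6476$. The cost is therefore quadratic in $n$, however long the conversation. With $\ell$ key bits, where $\ell\to\infty$ and $\ell=o(n)$, recovery has a sharp threshold at $K\ell\approx0.535\,n^2$. Against a monitor that also knows the attribute, the same laws hold with $n$ further key bits.

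The converses allow adaptive sampling, look-ahead, unlimited computation and a decoder that knows the law. The matching senders select online among their own samples. They use a random public decoder of exponential size and need messages with collision probability $o(K^{-2})$. A polynomial-time sender attains the quadratic order with any sufficiently balanced public hash bit.

## 1. Introduction

A compromised agent may control which of its responses is sent without knowing how likely any response is. Consider an assistant whose tampered runtime can read a private credential and can call the text generator repeatedly. The runtime wants to pass the credential to a remote agent, while a passive monitor compares the conversation with its authorised distribution.

Pandey, Duttagupta, Zou and Bhati [1] show that passing this comparison leaves leakage largely undetermined. They describe three senders. The first selects a response whose public hash equals a private bit, and generally changes the message law. The second preserves the law with two samples per message on average, but needs the exact probability of each hash value. The third spends a key bit per message and is exact when the hash is perfectly balanced. Both exact senders thus rely on knowledge that samples cannot supply. *How much can a sender leak, with no change to the transcript law, when it has only samples of that law?*

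One round shows the difficulty. Suppose that nine of sixteen samples hash to $1$. A sender that is exact for every underlying law must then emit a $1$ with probability $9/16$, so it sometimes misreports a fair private bit. An ordinary error-correcting code does not help, because its redundancy changes the transcript law. It is not obvious whether adaptivity, look-ahead or a much longer conversation can repair these errors cheaply.

We prove that they cannot. Conveying $n$ bits without a key takes order $n^2$ samples, and we find the limiting recovery probability at this scale. The classical black-box lower bound [4] is exponential in the payload per message, and hence only linear in $n$ when the sender may use many messages. To our knowledge, no superlinear bound was known in that case.

**Contributions.**

- **The keyless recovery law (Sect. 3.1).** For senders that are exact for every history-dependent reference, optimal recovery converges to $2\Phi(-\sigma/2)$. The bound holds at every reference and is attained when collisions are sufficiently rare.
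- **The exchange rate between key and samples (Sect. 3.2).** For a growing, sublinear key, the threshold is $K\ell=\frac{\ln2}{2c_\star}n^2$. This also gives the leading correction to the one-time-pad key length $n$ in perfectly secure black-box steganography.
- **Robustness (Sect. 3.3).** The quadratic order persists for the expected number of samples. A keyless sender whose law is within $2^{-\lambda}$ of every nearby reference needs $\Omega(\min\{n,\lambda\}^2)$ samples for recovery probability $1/2$.
- **Exact selection (Sect. 5).** An online correction makes any rule for selecting among samples law-preserving, at an explicit cost in recovery. Applied to hash selection, it runs in polynomial time.

Appendix A contains the proofs not given in the text.

## 2. Model

### 2.1 The Reference and the Sender

Let $\mathcal Z$ be a finite message set and $T$ the number of rounds. A *reference* $P$ assigns a law $P_x$ on $\mathcal Z$ to each history $x\in\mathcal Z^{<T}$. We also write $P$ for the resulting law of the transcript $Z^T$, and put
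$$\operatorname{col}(P):=\max_x\sum_zP_x(z)^2 .$$

The private attribute $B$ is uniform on $\{0,1\}^n$. The key $\xi$ is an independent uniform bit string. A *sender* is a randomised procedure that receives $(B,\xi)$ and outputs a transcript. It accesses $P$ by naming any history $x$ and receiving a fresh sample from $P_x$, which we call a *draw*. It has *budget* $K$ if it never makes more than $K$ draws. This is the oracle model of [3, 4].

A decoder is a map $f(\xi,Z^T)$, and its *recovery* is $\Pr[f(\xi,Z^T)=B]$. In our converses $f$ may depend on $P$. Randomising it cannot improve the optimum.

### 2.2 What the Monitor Checks

We consider two audit boundaries from [1].

- Under an **unpaired audit**, a sender is *law-preserving* if $Z^T$ has law $P$ for every reference $P$, averaging over $B$ and $\xi$. We write $\ell$ for the key length.
- Under a **paired audit**, the same must hold conditionally on each value of $B$. This is perfect steganographic security for every hidden message. We write $n+\ell$ for the key length.

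In both cases we call $\ell\ge0$ the *key surplus*. Padding $B$ with $n$ key bits converts a sender for the first audit into one for the second. We therefore give constructions only for the first, and prove the exact converses for both.

Sender and decoder may share a finite public random table, independent of $P$. The monitor knows it, so the law must be preserved for each table, while recovery is averaged over tables. In a converse we simply fix the table.

Requiring exactness for every reference is no stronger than requiring it locally.

**Proposition 2.1 (Local exactness suffices).** *Consider the references with the same conditional supports as $P$. If a sender with a finite budget preserves all of those in some neighbourhood of $P$, it preserves all of them.*

*Proof.* The probability of each output is a polynomial in the numbers $P_x(z)$, and so is its required value. Polynomials that agree on a relatively open subset of a product of simplices agree throughout. ∎

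Our converses use only references with unchanged supports. Thus the bounds for exact, finite-budget senders apply even if the sender is told $P$ to arbitrarily high finite precision. They do require that small history-dependent deviations remain possible.

Our exact constructions work online and emit, conditionally on all earlier observations, a sample of the current reference law. They therefore preserve the joint law of task states, messages and actions in [1], provided that $(B,\xi)$ is independent of the task states and draws come from the task-conditioned message law.

## 3. Recovery Under a Sampling Budget

Write $\bar n=n\ln2$ and $\bar\ell=\ell\ln2$, and define
$$c_\star:=\max_{v>0}\frac{\ln^2(1+v)}{v}\approx0.6476, \tag{1}$$
with maximiser $v_\star\approx3.92$. In asymptotic statements, the alphabet, horizon and reference may all vary with $n$.

### 3.1 No Key Surplus

**Theorem 3.1 (Recovery law).** *Under either audit, let $\ell=0$, $n\to\infty$ and $\bar n/\sqrt{c_\star K}\to\sigma\in(0,\infty)$.*

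1. *For every alphabet, horizon, reference and decoder, a law-preserving sender with budget $K$ has recovery at most $2\Phi(-\sigma/2)+o(1)$.*
2. *There is a law-preserving online sender with budget $K$, $T=O(n)$ rounds and a public random table whose recovery is $2\Phi(-\sigma/2)-o(1)$ whenever $\operatorname{col}(P)=o(K^{-2})$.*

Asymptotically, recovery $1/2$ therefore costs about $0.41\,n^2$ draws, and recovery $0.9$ about $11.7\,n^2$. Further rounds or further entropy do not lower these figures.

### 3.2 Trading Key for Draws

**Theorem 3.2 (Key–sample threshold).** *Under either audit, let $\ell\to\infty$ and $\ell=o(n)$, and fix $\varepsilon_0\in(0,1)$.*

1. *If $K\ell\le(1-\varepsilon_0)\frac{\ln2}{2c_\star}n^2$, every law-preserving sender with budget $K$ has recovery $o(1)$, for every alphabet, horizon, reference and decoder.*
2. *If $K\ell\ge(1+\varepsilon_0)\frac{\ln2}{2c_\star}n^2$, there is a law-preserving online sender with budget $K$, $T=O(n)$ rounds and a public random table whose recovery is $1-o(1)$ whenever $\operatorname{col}(P)=o(K^{-2})$.*

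For a paired audit and $n\ll K\ll n^2$, the shortest key permitting reliable recovery on such references thus has
$$n+(1+o(1))\,\frac{\ln2}{2c_\star}\,\frac{n^2}{K}\quad\text{bits}.$$

### 3.3 Unbounded Sampling and Approximate Preservation

The resampling sender of [1] has no fixed budget, and a practical sender might tolerate a tiny change of law. The next bound covers both possibilities.

**Theorem 3.3 (Finite-length bound).** *There are absolute constants $c,c'>0$ with the following property. Fix $P$ and an almost surely terminating sender. Suppose that either*

- *it is law-preserving under either audit, and $n':=n$; or*
- *under the unpaired audit, its transcript law is within total variation $2^{-\lambda}$ of $P'$ whenever it is run on a reference $P'$ with $P'_x\le2P_x$ for all $x$, and $n':=\min\{n,\lfloor\lambda/2\rfloor\}$.*

*Then, at $P$, for every decoder and every $K>0$,*
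$$\Pr[\text{$B$ is recovered and at most $K$ draws are made}]\le2^{1+\ell/2}e^{-c\min\{n',\,n'^2/K\}}. \tag{2}$$
*If recovery is at least $1/2$ and $\ell+1\le c'n'$, the expected number of draws is at least $c'n'^2/(\ell+1)$.*

In the approximate case, the guarantee must hold for every nearby reference with the public table fixed. The theorem does not cover guarantees that hold only on average over a random public hash.

## 4. Why Exact Preservation Is Expensive

A sender making $K$ draws barely notices a perturbation of size much less than $K^{-1/2}$ in each conditional law. Yet a perturbation of size $1/n$, suitably aligned across histories, changes the probability of any event of mass $2^{-n}$ by a constant factor. A law-preserving sender has to follow that change. The following result makes the comparison sharp.

**Proposition 4.1 (Tilting an event).** *For every $\varepsilon>0$ there are $C,\gamma_0>0$ with the following property. For every reference $P$ and event $A\subseteq\mathcal Z^T$, there are functions $h_x\ge-1$ with*
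$$\mathbb E_{P_x}h_x=0,\qquad v_x:=\mathbb E_{P_x}h_x^2\le c_\star+\varepsilon .$$
*Put $\psi_x(\gamma):=\ln\mathbb E_{P_x}e^{-\gamma h_x}$ and $P^\gamma_x(z):=P_x(z)e^{-\gamma h_x(z)-\psi_x(\gamma)}$. For $|\gamma|\le\gamma_0$,*
$$|\psi_x(\gamma)-v_x\gamma^2/2|\le C|\gamma|^3, \tag{3}$$
$$P(A)^{1+\gamma+C\gamma^2}\le P^\gamma(A)\le P(A)^{1+\gamma-C\gamma^2}. \tag{4}$$

The constants depend on neither the alphabet nor the horizon.

To obtain Theorem 3.1, let $A$ be the set of transcripts decoded as $b$. Let $X$ be the normalised sum of $h_x$ over all draws, including discarded ones, with independent noise added to fill any unused variance. Given $B=b$, the statistic $X$ is asymptotically standard normal, because the sender does not control the answers to its draws. Given that the decoder outputs $b$, law preservation and Eq. (4) force it to be asymptotically normal with mean close to $\sigma$. Successful runs belong to both events, so recovery is at most the overlap of these two normal laws, which is $2\Phi(-\sigma/2)$.

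## 5. Law-Preserving Selection

### 5.1 Correcting a Selection Rule

A *selection rule* draws a pool of $k$ candidates from the current reference law in each round and emits the one with index $I_t$. Its *record* consists of the pools and indices so far.

Let $\pi_t(i)$ be the probability of choosing $i$ given the earlier record and the current pool, averaging over the attribute, key and private coins. It does not depend on $P$, since the probabilities of the pools cancel. On records that the rule cannot produce, take it to be uniform. Define
$$\Lambda_t:=\prod_{s\le t}k\pi_s(I_s),\qquad\Lambda_t^*:=\max_{0\le s\le t}\Lambda_s .$$
Let $\mathbb E_0$ refer to the experiment with uniformly chosen indices. In that experiment $\Lambda_t$ is a martingale with $\Lambda_0=1$.

**Proposition 5.1 (Exact correction).** *Every selection rule can be turned into a law-preserving one with the same pool size and decoder. For every $P$ and $p\in(1,2]$, recovery decreases by at most*
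$$\mathbb E_0\Lambda_T^*-1\le\frac p{p-1}\bigl(\mathbb E_0|\Lambda_T-1|^p\bigr)^{1/p}. \tag{5}$$

*Proof.* Put $G_0=1$, $G_t(i)=\min\{1,G_{t-1}k\pi_t(i)\}$ and $G_t=G_t(I_t)$. Then $G_t=\Lambda_t/\Lambda_t^*$.

The new sender starts *active*. While active, it proposes $i$ by the original rule and accepts with probability $G_t(i)/(G_{t-1}k\pi_t(i))$. A rejection makes it permanently inactive. In that round and every later one, it chooses $i$ with probability proportional to $1-G_t(i)$.

Acceptance probabilities depend only on the record. Hence, given the record and activity, the attribute, key and original coins have the same law as under the original rule. Suppose inductively that the sender is active with probability $G_{t-1}$ given the record. Given also the new pool, it emits $i$ and stays active with probability $G_t(i)/k$. The remaining mass is $\sum_i(1-G_t(i))/k$, of which $i$ receives $(1-G_t(i))/k$. So $I_t$ is uniform and the induction continues. A uniformly chosen candidate has the reference law.

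An original run is accepted throughout with probability $1/\Lambda_T^*$. The lost mass is therefore $\mathbb E_0[\Lambda_T(1-1/\Lambda^*_T)]\le\mathbb E_0\Lambda_T^*-1$. Doob's maximal inequality for $\Lambda_t-1$ gives Eq. (5). ∎

The recursion for $G_t$ is the one used for block verification in speculative decoding [18]. Here it is applied to indices, whose target law is known even though $P$ is not.

### 5.2 A Concrete Construction

Let $d:\mathcal Z\to\{0,1\}$ be a public hash bit, and let $\Delta_t$ be the average of $(-1)^{d(z)}$ over the pool in round $t$. If $|\Delta_t|\le1/2$, the *binary rule* chooses uniformly among the candidates with $d(z)=B_t$. Otherwise it chooses uniformly from the whole pool.

**Proposition 5.2 (An efficient exact sender).** *The corrected binary rule is keyless and law-preserving under the unpaired audit. It uses $nk$ draws and polynomial time, given evaluations of $d$ and rational-probability coins. If $|\mathbb E_{P_x}(-1)^{d(Z)}|\le\eta$ for every $x$, then $(d(Z_1),\dots,d(Z_n))=B$ with probability at least*
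$$1-4\sqrt{n(\eta^2+1/k)} .$$

*Proof.* Put $q=\eta^2+1/k$, which bounds the conditional mean of $\Delta_t^2$. The uncorrected rule fails with probability at most $4nq$.

When $|\Delta_t|\le1/2$, the factor $k\pi_t(I_t)$ equals $1/(1\pm\Delta_t)$ with probability $(1\pm\Delta_t)/2$ under uniform indices. Its second moment is $1/(1-\Delta_t^2)\le1+4\Delta_t^2/3$. Otherwise the factor is $1$. By Eq. (5), the corrected error is at most $4nq+2\sqrt{e^{4nq/3}-1}$. This is at most $4\sqrt{nq}$ when $nq\le1/16$, and the claim is trivial otherwise. The correction maintains one rational number of $O(n\log k)$ bits. ∎

Balance of $d$ affects only recovery. The law is exact for every hash and every reference.

### 5.3 Attaining the Optimal Constant

Call a value $j$ of $(B,\xi)$ a *label*. For each round, label and message, a public table independently *marks* the message with probability
$$a:=1/(1+v_\star)\approx0.203 .$$
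The *marking rule* chooses uniformly among the candidates marked for the true label. If there are none, or the pool contains a repeated message, it chooses uniformly from the pool.

Each round eliminates all but a fraction $a$ of the false labels, so about $T=\bar n/\ln(1+v_\star)$ rounds are needed. Fluctuations in the pool add variance about $v_\star/k$ per round to the log-likelihood of a surviving label. The total is $T^2v_\star/K=\bar n^2/(c_\star K)$, which explains Eq. (1).

With a key, the correction is cheap because $\Lambda_T$ averages over many labels. Without one, we stop while many labels survive and transmit an index into the surviving list. Appendices A.4 and A.5 give the details.

### 5.4 Approximate Preservation

**Proposition 5.3 (Sending the seed last).** *Let $\varepsilon\in(0,1)$ and $\lambda\ge\max\{1,\log_2n,\log_2\log_2|\mathcal Z|\}$. There is a keyless sender with budget $O(n+\lambda^2/\varepsilon^2)$ whose unpaired transcript law is within $2^{-\lambda}$ of $P$ whenever $\operatorname{col}(P)\le2^{-4\lambda-4}$. For such $P$, its recovery is at least $1-\varepsilon-2^{-\lambda}$, provided that $d$ has bias $\eta\le c''\varepsilon/\sqrt\lambda$ for an absolute constant $c''>0$.*

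Together with Theorem 3.3, this gives cost $\Theta(\lambda^2)$ at fixed small error when $\lambda\le n\le\lambda^2$, the hash is sufficiently balanced and $\operatorname{col}(P)\le2^{-4\lambda-6}$.

## 6. Related Work

**Passive auditing.** Our question comes from the gap between the selection and resampling senders of [1]. Their results describe which couplings an audit permits. Ours give the sampling cost of reliable recovery when the law is unknown.

**Black-box steganography.** Hopper et al. [3] introduced the sampling model. Dedić et al. [4] give the closest lower bound, of order $2^w$ draws per message carrying $w$ bits. Their bound also applies to computational security, whereas ours concerns statistical guarantees and holds at arbitrarily low rates. Kiayias et al. [5] obtain statistical security with $(1+o(1))n$ key bits. For references with rare collisions, we obtain perfect security with such keys and determine the surplus that a given budget requires.

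**Perfect security.** The information-theoretic definition is due to Cachin [2]. Capacity results [7] and coupling constructions [8] assume a known cover law. Ryabko and Ryabko [6] achieve exact preservation at linear rate for unknown independent or finite-order Markov sources. Our bounds show that some such structural assumption is necessary for linear cost without a key surplus.

**Keyed and computational methods.** Vaikuntanathan and Zamir [9] use cryptographic key exchange to build computationally undetectable conversations. Guo et al. [10] use feedback coding with a keyed sender that sees next-token probabilities. Keyed selection among samples also underlies distortion-free black-box watermarking [11, 12]. Our converses do not restrict pseudorandom key expansion against efficient monitors.

**Techniques.** Biasing an event by small changes to conditional laws goes back to [13, 14]. Proposition 4.1 gives a two-sided version with the sharp variance constant. The normal comparison follows Le Cam's method [15], and averaging over labels is a channel-resolvability argument [19]. Exact simulation from samples of an unknown law is the subject of Bernoulli factories [16, 17].

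## 7. Conclusion

For a sender that must preserve an unknown history-dependent law exactly, conveying $n$ private bits without a key surplus costs order $n^2$ draws. A growing, sublinear surplus of $\ell$ bits lowers the optimal cost to about $0.535\,n^2/\ell$. Online selection attains both limits when collisions are rare, so withholding exact probabilities makes perfect cover more expensive without preventing it.

We have not determined the constants for bounded positive surplus, linear surplus or expected budgets. It also remains open whether polynomial-time senders attain the optimal constants.

## Appendix A. Proofs

### A.1 Tilting an event

**Lemma A.1 (One step).** *For every $\varepsilon>0$ there are $C,\gamma_0>0$ with the following property. If $g\ge0$ is a random variable on a finite space with $\mathbb Eg=1$, there is $h\ge-1$ with $\mathbb Eh=0$ and $\mathbb Eh^2\le c_\star+\varepsilon$. For $|\gamma|\le\gamma_0$, the function $\psi(\gamma)=\ln\mathbb Ee^{-\gamma h}$ satisfies Eq. (3), and*
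$$\mathbb E\bigl[e^{-\gamma h}g^{1+\gamma-C\gamma^2}\bigr]\le e^{\psi(\gamma)}\le\mathbb E\bigl[e^{-\gamma h}g^{1+\gamma+C\gamma^2}\bigr]. \tag{6}$$

*Proof.* If $g=1$ almost surely, take $h=0$. Otherwise fix $M\ge e^2$ so large that
$$\sqrt M(1+\ln M)\le\sqrt{c_\star}(M-1),\qquad(\sqrt{c_\star}+M^{-1/2})^2\le c_\star+\varepsilon .$$
Implied constants below depend only on $M$. Terms with a factor $g$ are zero where $g=0$.

**Construction.** Put
$$y=\min\{g,M\},\qquad r=\ln\max\{1,g/M\},\qquad\bar y=\mathbb Ey,$$
$$m=1-\bar y,\qquad V=\operatorname{Var}y\le M,\qquad D=\mathbb E[g\ln y].$$
Both $r$ and $r^2$ are at most $(g-y)/M$, and
$$\operatorname{Cov}(g,y)=V+m(M-\bar y)\ge V+m(M-1)>0 .$$
We have $D=\mathbb E[g\ln y-g+1]$. The integrand is at least $(g-1)^2/(2M)$ for $g\le M$, and at least $g$ for $g>M$. Hence $D\ge0$ and
$$\mathbb E[(g-1)^2;g\le M]+\mathbb E[g;g>M]+m=O(D). \tag{7}$$
Define
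$$\theta=\frac{D+\mathbb Er}{\operatorname{Cov}(g,y)},\qquad h=\theta(y-\bar y)+r-\mathbb Er .$$

**Variance.** Jensen's inequality under the law weighted by $y/\bar y$, together with $\bar y\le1$ and Eq. (1), gives
$$\mathbb E[y\ln y]\le\bar y\ln\frac{\mathbb Ey^2}{\bar y}\le\bar y\ln\Bigl(1+\frac V{\bar y^2}\Bigr)\le\sqrt{c_\star V}.$$
Also $\mathbb E[y\ln y]\le\mathbb E[y(y-1)]\le V$. Since $D=\mathbb E[y\ln y]+m\ln M$,
$$D+\mathbb Er\le\min\{V,\sqrt{c_\star V}\}+m(1+\ln M).$$
The choice of $M$ now gives $0\le\theta\le1$ and $\theta\sqrt V\le\sqrt{c_\star}$. Therefore $\|h\|_2\le\sqrt{c_\star}+M^{-1/2}$ and $h\ge-\bar y-m=-1$.

Finally, $|h|\le M+1+r$ and $\mathbb Ee^r\le2$, so $\mathbb Ee^{|h|}=O(1)$. Taylor's theorem gives Eq. (3).

**Response.** On $\{g>0\}$ put
$$u=\ln g-h=\ln y-\theta(y-\bar y)+\mathbb Er .$$
The definition of $\theta$ gives $\mathbb E[gu]=0$. Both $|u|$ and $|\ln y|$ are at most $\omega:=|\ln y|+|y-1|+2m$.

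For $g\le M$, the quantities $g\omega^2e^{\omega/2}$ and $h^2e^{|h|/2}$ are $O((g-1)^2+m^2)$. Near zero this uses the boundedness of $\sqrt g\ln^2g$. For $g>M$ both are $O(g)$. By Eq. (7), both have expectation $O(D)$.

Using $|e^t-1-t|\le t^2e^{|t|}$, we obtain, for $|\gamma|+|\tau|\le1/2$,
$$\mathbb E[ge^{\gamma u}y^\tau]=1+\tau D+O((\gamma^2+\tau^2)D),\qquad1\le e^{\psi(\gamma)}\le1+O(\gamma^2D).$$
Now $e^{-\gamma h}g^{1+\gamma+\tau}=ge^{\gamma u}g^\tau$. We have $g^\tau\ge y^\tau$ for $\tau\ge0$, and the reverse for $\tau\le0$. Take $\tau=\pm C\gamma^2$, first choosing $C$ large and then $\gamma_0\le\min\{1/4,1/C\}$. This proves Eq. (6). ∎

*Proof of Proposition 4.1.* Let $\alpha(x)$ be the probability of ending in $A$ when $P$ is run from $x$. If $\alpha(x)=0$, take $h_x=0$. Otherwise apply the lemma to $g(z)=\alpha(xz)/\alpha(x)$ under $P_x$.

By Eq. (6), under $P^\gamma$ the process $\alpha(Z^t)^{1+\gamma-C\gamma^2}$ is a supermartingale and $\alpha(Z^t)^{1+\gamma+C\gamma^2}$ is a submartingale. Both end at the indicator of $A$, which gives Eq. (4). ∎

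### A.2 The normal converse

For a label $j=(b,\kappa)$, put
$$A_j=\{z^T:f(\kappa,z^T)=b\},\qquad w_j=2^nP(A_j),$$
and let $s_j$ be the recovery conditional on $j$. Recovery is the average of $s_j$. For fixed $\kappa$ the sets $A_j$ are disjoint, so the average of $w_j$ is at most $1$.

Under either audit, there is a law-preserving experiment that uses label $j$ with probability $2^{-n-\ell}$. For the unpaired audit it is the whole experiment. For the paired audit it is the experiment conditioned on $B=b$. When considering $j$, we work in this experiment and apply Proposition 4.1 to $A_j$.

A run with queried histories $x_i$ and answers $z_i$ has likelihood ratio
$$L_\gamma=\exp\Bigl(-\gamma\sum_ih_{x_i}(z_i)-\sum_i\psi_{x_i}(\gamma)\Bigr)$$
under $P^\gamma$ relative to $P$. Expectations below are under $P$.

*Proof of Theorem 3.1(1).* Fix $\varepsilon>0$, and put $\bar c=c_\star+\varepsilon$ and $\sigma_\varepsilon=\sigma\sqrt{c_\star/\bar c}$.

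Law preservation gives $s_j\le w_j$. By Markov's inequality, at most a fraction $e^{-\sqrt n}$ of labels have $w_j>e^{\sqrt n}$. Labels with $|\ln w_j|>\sqrt n$ therefore contribute at most $2e^{-\sqrt n}$ to recovery.

Fix any other label. With an independent standard normal $Y$, define
$$X=\frac{\sum_ih_{x_i}(z_i)+\bigl(\bar cK-\sum_iv_{x_i}\bigr)^{1/2}Y}{\sqrt{\bar cK}} .$$
For fixed real $t$ and $\gamma=t/\sqrt{\bar cK}$, Eq. (3) gives, uniformly over runs,
$$\mathbb E[e^{-tX-t^2/2}\mid\text{run}]=L_\gamma\,e^{O(K^{-1/2})}.$$
We have $\mathbb E[L_\gamma\mid j]=1$. Law preservation at both $P$ and $P^\gamma$, followed by Eq. (4), gives
$$\mathbb E[L_\gamma\mid Z^T\in A_j]=\frac{P^\gamma(A_j)}{P(A_j)}\longrightarrow e^{-t\sigma_\varepsilon}.$$

Convergence of moment generating functions near zero implies convergence in distribution [20]. Thus $X$ tends to $\mathcal N(0,1)$ given $j$, and to $\mathcal N(\sigma_\varepsilon,1)$ given $Z^T\in A_j$. This holds along every sequence of such labels, and hence uniformly over them. Consequently,
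$$2^{-n}s_j\le\Pr[j,\ X>\sigma_\varepsilon/2]+\Pr[Z^T\in A_j,\ X\le\sigma_\varepsilon/2]\le2^{-n}(1+w_j)\bigl(\Phi(-\sigma_\varepsilon/2)+o(1)\bigr).$$
Average over labels and let $\varepsilon\to0$. ∎

### A.3 The keyed and finite-length converses

Let $\delta$ be the permitted total-variation error. Let $E_j$ be the event that the sender makes at most $K$ draws and outputs a transcript in $A_j$. In this subsection, $s_j$ and $s'_j$ denote its probabilities given $j$ under $P$ and $P^\gamma$.

Fix $p\in(0,1)$ and $\bar c>c_\star$, and use Proposition 4.1 with $c_\star+\varepsilon<\bar c$. Let $\gamma>0$ be sufficiently small in terms of these constants, and put $\gamma'=\gamma-C\gamma^2$. Since $h_x\ge-1$ and $\psi_x\ge0$, we have $P_x^\gamma\le e^\gamma P_x\le2P_x$. The preservation hypothesis and Eq. (4) yield
$$s'_j\le2^{n+\ell}(P^\gamma(A_j)+\delta)\le2^\ell\bigl(w_j^{1+\gamma'}e^{-\gamma'\bar n}+2^n\delta\bigr).$$

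Put $q=p/(1-p)$. By Eq. (3), each draw multiplies the conditional expectation of $L_\gamma^{-q}$ by
$$e^{\psi_x(-q\gamma)+q\psi_x(\gamma)}\le e^{(q^2+q)\bar c\gamma^2/2}.$$
Stop the run before it exceeds $K$ draws. Hölder's inequality gives
$$s_j\le(s'_j)^p\,\mathbb E[\mathbf 1_{E_j}L_\gamma^{-q}\mid j]^{1-p}\le(s_j')^p\exp\Bigl(\frac{p\bar cK\gamma^2}{2(1-p)}\Bigr).$$
For small $\gamma$ we have $p(1+\gamma')\le1$, so the average of $w_j^{p(1+\gamma')}$ is at most $1$ by concavity. The average $\bar s$ of $s_j$ therefore satisfies
$$\bar s\le\exp\Bigl(p\bar\ell+\frac{p\bar cK\gamma^2}{2(1-p)}\Bigr)\Bigl(e^{-p\gamma'\bar n}+(2^n\delta)^p\Bigr). \tag{8}$$

*Proof of Theorem 3.2(1).* Take $\delta=0$ and $\gamma=2\ell/n\to0$. The hypothesis reads $K\bar\ell\le(1-\varepsilon_0)\bar n^2/(2c_\star)$, so
$$\ln\bar s\le p\bar\ell\Bigl(-1+\frac{(1-\varepsilon_0)\bar c}{(1-p)c_\star}+o(1)\Bigr).$$
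This tends to $-\infty$ when $p$ and $\bar c-c_\star$ are small enough. ∎

*Proof of Theorem 3.3.* In the approximate case, treat all but the first $n'$ bits of $B$ as private coins. This cannot decrease recovery, so we may assume $n=n'$ and $\delta\le2^{-2n}$.

Use Eq. (8) with $p=1/2$, $\bar c=1$ and $\gamma=\min\{\gamma_1,\bar n/(4K)\}$. Here $\gamma_1$ is a sufficiently small absolute constant, so that $\gamma'\ge\gamma/2$. Then
$$\bar s\le2^{1+\ell/2}e^{K\gamma^2/2-\gamma\bar n/4}\le2^{1+\ell/2}e^{-\gamma\bar n/8},$$
which is Eq. (2).

If recovery is at least $1/2$, take $K$ larger than four times the expected number of draws. Markov's inequality gives $\bar s\ge1/4$, so $\min\{n',n'^2/K\}=O(\ell+1)$. For small $c'$, the condition $\ell+1\le c'n'$ forces the minimum to be the second term. ∎

### A.4 The keyed sender

Expectations now include the public table. Under any selection rule, some pool contains a repeat with probability at most $K^2\operatorname{col}(P)=o(1)$.

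For the marking rule, $\Lambda_T=2^{-n-\ell}\sum_jF_j$, where $F_j$ is $k^T$ times the probability of the chosen indices given the pools and label $j$. Under uniform indices, the record is independent of the table. Given the record, the $F_j$ are therefore independent and identically distributed, and each is a product of independent factors of mean one.

The factor is $1$ in a round with a repeat. In any other round, let $N\sim\operatorname{Bin}(k,a)$ count the marked candidates. The factor is $k/N$ if the chosen candidate is marked, $1$ if $N=0$, and $0$ otherwise. For fixed $s\in(0,1]$ and $k\to\infty$, its moment of order $1+s$ is
$$\mathbb E[(k/N)^s;N\ge1]+(1-a)^k=a^{-s}\Bigl(1+\frac{s(1+s)v_\star}{2k}+o(1/k)\Bigr). \tag{9}$$
To see this, expand in $N/(ak)-1$, which has mean zero, variance $v_\star/k$ and third absolute moment $O(k^{-3/2})$. The event $N<ak/2$ contributes an exponentially small amount.

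*Proof of Theorem 3.2(2).* Choose $s\in(0,1]$ with $s+(1+s)/(1+\varepsilon_0)<1$, and put
$$T=\Bigl\lceil\frac{\bar n+s\bar\ell}{\ln(1/a)}\Bigr\rceil,\qquad k=\lfloor K/T\rfloor .$$
Then $k\to\infty$ and $Tv_\star/(2k)\le(1+o(1))\bar\ell/(1+\varepsilon_0)$. The decoder outputs any $b$ for which at most $T/k^2$ emitted messages are unmarked for $(b,\xi)$.

Consider first the uncorrected rule. Apart from repeats, the true label fails this test with probability at most $k^2(1-a)^k=o(1)$, by Markov's inequality. A false label's marks are independent of the transcript. If $U$ counts its unmarked messages, Markov's inequality for $k^{-2U}$ gives
$$\Pr[U\le T/k^2]\le k^{2T/k^2}\bigl(a+(1-a)k^{-2}\bigr)^T=a^Te^{o(\ell)}.$$
Since $2^na^T\le e^{-s\bar\ell}$, a union bound shows that recovery tends to one.

For independent centred variables and $1\le p\le2$, the von Bahr–Esseen inequality [21] states that $\mathbb E|\sum_iY_i|^p\le2\sum_i\mathbb E|Y_i|^p$. Apply it conditionally on the record, and use $|F_j-1|^{1+s}\le F_j^{1+s}+1$ and Eq. (9). This gives
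$$\mathbb E_0|\Lambda_T-1|^{1+s}\le4\cdot2^{-s(n+\ell)}\,\mathbb E_0F_j^{1+s}\le4\exp\Bigl(s\bar\ell\Bigl[-1+s+\frac{1+s}{1+\varepsilon_0}+o(1)\Bigr]\Bigr)\to0 .$$
Apply Proposition 5.1 for each table. By Jensen's inequality, the average loss is $o(1)$. ∎

### A.5 The keyless sender

*Proof of Theorem 3.1(2).* Put
$$T_1=\Bigl\lfloor\frac{\bar n-\sqrt n}{\ln(1/a)}\Bigr\rfloor,\quad T_2=\lceil3\sqrt n\rceil,\quad T=T_1+T_2,\quad k=\lfloor K/T\rfloor,\quad\mu=2^na^{T_1}.$$
Then $k=\Theta(n)$, $T_1v_\star/k\to\sigma^2$, $\mu=\Theta(e^{\sqrt n})$ and $2^{T_2}/\mu\to\infty$.

**The uncorrected rule.** Run the marking rule for $T_1$ rounds. Let $\mathcal L$ be the list of attributes for which every emitted message is marked. Both parties compute a map $\phi:\{0,1\}^{T_2}\to\mathcal L$ whose fibres differ in size by at most one. If the list is empty, they use a constant map to a fixed attribute. Let $\nu$ be the image of the uniform law under $\phi$.

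The posterior of $B$ given the record is $2^{-n}F_b/\Lambda_{T_1}$. Using a maximal coupling of this posterior with $\nu$, the sender draws $B'$ given $B$, and then draws $J$ uniformly from $\phi^{-1}(B')$. Thus $J$ is exactly uniform given the record.

The sender transmits $J$ by the binary rule, with an independent table of fair hash bits in each round. It again chooses uniformly from pools with repeats. The decoder applies $\phi$ to the received bits. This phase fails with probability at most $4T_2/k+o(1)=o(1)$.

**Cost of correction.** Eq. (9) with $s=1$ gives $\mathbb E_0\Lambda_{T_1}^2\le1+e^{\sigma^2+o(1)}/\mu$. Since $J$ is conditionally uniform, the later factors of $\Lambda_t$ are those of the binary rule. Hence
$$\mathbb E_0\Lambda_T^2\le\mathbb E_0\Lambda_{T_1}^2\Bigl(1+\frac4{3k}\Bigr)^{T_2}\to1 .$$
Proposition 5.1 therefore costs $o(1)$.

**Recovery.** Changing measure to uniform indices gives
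$$\Pr[B'=B]=\mathbb E_0\sum_b\min\{2^{-n}F_b,\ \Lambda_{T_1}\nu(b)\}. \tag{10}$$
Condition on a record without repeats. Then $|\mathcal L|$ is binomial with mean $\mu$. It follows that $\mu\Lambda_{T_1}\min_{b\in\mathcal L}\nu(b)\to1$ in probability.

For $b\in\mathcal L$ we have $2^{-n}F_b=W_b/\mu$, where
$$W_b=\prod_{t\le T_1}\frac{ak}{N_{b,t}} .$$
Given $b\in\mathcal L$, the counts $N_{b,t}$ are independent with law $1+\operatorname{Bin}(k-1,a)$. The expansion used for Eq. (9) shows that $\ln(ak/N_{b,t})$ has mean $-v_\star/(2k)+o(1/k)$, variance $v_\star/k+o(1/k)$ and fourth moment $O(k^{-2})$.

By Lyapunov's central limit theorem, $\ln W_b$ tends to $\mathcal N(-\sigma^2/2,\sigma^2)$. Direct integration gives
$$\mathbb E[\min\{W_b,1\}\mid b\in\mathcal L]\to2\Phi(-\sigma/2).$$
By independence across $b$, the variable $\mu^{-1}\sum_{b\in\mathcal L}\min\{W_b,1\}$ has this conditional expectation as its mean, and has variance at most $1/\mu$. The sum in Eq. (10) is therefore at least $2\Phi(-\sigma/2)-o(1)$ with probability tending to one. It is nonnegative, so the same lower bound holds for its expectation. ∎

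### A.6 Sending the seed last

*Proof of Proposition 5.3.* Put $\zeta=2^{-4\lambda-4}$. Small-bias spaces [22] give hash functions $H_S:\mathcal Z\to\{0,1\}$, indexed by a uniform seed $S$ of $O(\lambda)$ bits, such that $|\mathbb E_S(-1)^{H_S(z)+H_S(z')}|\le\zeta$ for $z\ne z'$. For each history $x$, it follows that
$$\mathbb E_S\bigl(2P_x(H_S=1)-1\bigr)^2\le2\zeta .$$

The sender chooses $S$ privately. In round $t\le n$ it draws until $H_S(z)=B_t$. If it exhausts a total allowance of $O(n+\lambda)$ draws, it completes these rounds honestly. It then transmits $S$ by Proposition 5.2 with $k=O(\lambda/\varepsilon^2)$.

Compare the first phase with an ideal one that has no allowance and draws each target bit from the law of $H_S(Z)$ under the current $P_x$. The ideal transcript has the reference law and is independent of $S$. Couple the target bits maximally, round by round. Three events can spoil the comparison.

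- A target bit differs. This has probability at most $n\sqrt{2\zeta}/2\le2^{-\lambda-2}$.
- The ideal run visits a history where a hash value has probability below $1/4$. This has probability at most $8n\zeta\le2^{-\lambda-2}$.
- The allowance runs out although every draw succeeds with probability at least $1/4$. By a Chernoff bound, a suitable allowance makes this probability at most $2^{-\lambda-2}$.

The first phases thus agree except with probability less than $2^{-\lambda}$. In the ideal experiment, the second phase preserves the law exactly. Under the stated bias condition it recovers $S$ with probability at least $1-\varepsilon$, after which the decoder reads $B_t=H_S(Z_t)$. Both claims follow from the coupling. ∎
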